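# Triggering instants and one incoming link disclose the initial state in event-triggered consensus with edge-based noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study what an eavesdropper learns from the event-triggered consensus scheme of Liang, Ding and Liu on a digraph with a spanning tree. Every link carries independent white noise, the gain is $a(t)=(1+t)^{-\gamma}$ with $1/2<\gamma<1$, and an agent transmits when its squared sampling error reaches $a(t)$. The eavesdropper observes the exact triggering instants and the continuous-time signals on a nonempty set of links. For an agent with at least one in-neighbor, only its incoming links decide whether its initial state is disclosed. First, one tapped incoming link suffices to recover that state exactly, whatever the noise intensities. Then, if no incoming link is tapped, exact recovery is impossible even when all other links are tapped. In that case, for $\gamma\le 2/3$ all values of the initial state give equivalent observation laws. For $\gamma>2/3$, the eavesdropper can exclude with certainty precisely the values outside an explicit finite union of compact intervals. Finally, if the threshold is enlarged to $a^\mu(t)$ with $0<\mu<1$, one outgoing link already makes the laws mutually singular.

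## I. Introduction

Consensus algorithms for multi-agent systems (MASs) work by exchanging states, and the exchanged signals may reveal private initial values. A common remedy is to perturb these signals. Differentially private consensus was developed in [2], [3], and has been extended to time-varying noise [4], communication delays [5] and inherent channel noise [6]. An event-triggered version was given in [7]. These works are set in discrete time.

A second line of work asks which links an adversary must observe. In [8], a curious agent learns another agent's initial state exactly only if it hears that agent and all of its neighbors. In [9], one legitimate neighbor is enough for protection. In [10], which uses edge-based perturbations, disclosure occurs only when the curious agent is the target's sole neighbor. In each case, one unobserved neighbor protects the target.

Liang, Ding and Liu [1] combined edge-based white noise, a decreasing gain and an event trigger in continuous time. The arXiv version of [1], to which we refer throughout, analyzes convergence, accuracy and Zeno behavior, but does not define an adversary. Transmission instants are usually visible, and they are known to carry information, both for control [11] and for an eavesdropper [12], [13]. In the scheme of [1] they play a particular role: the threshold is a public function of time, so each instant gives the exact size of a jump of the transmitted state. Only the sign of the jump is hidden.

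We therefore ask: *once the triggering instants are visible, which links must be tapped to learn a given agent's initial state?* We are not aware of an earlier treatment of this question. The answer reverses the pattern of [8]–[10]. Under Assumptions 1 and 2 below, and for an agent with at least one in-neighbor, we prove the following.

1) One incoming link discloses the initial state, however many other links are unobserved. The privacy noise on that link reveals the sign of every jump.

2) All the remaining links together do not disclose it. We determine the Lebesgue decomposition of the observation laws, which changes at $\gamma=2/3$. For $\gamma\le 2/3$ we obtain infinite-horizon differential privacy on compact ranges of the initial state, with a non-explicit privacy level.

3) The threshold exponent in [1] is borderline. With any smaller positive exponent, one outgoing link separates any two initial values perfectly.

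Section II formulates the problem, Section III contains the results, Section IV gives an example, and Section V concludes. The auxiliary lemmas are proved in the Appendix.

**Notations:** $C,c$ are positive deterministic constants that depend only on the system parameters and may change from line to line. Constants in $O(\cdot)$ may be random. Two measures are *equivalent* if they have the same null sets. The Hellinger distance between densities is given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Its square is at most the Kullback–Leibler divergence.

## II. Problem Statement

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$ with edge set $\mathcal E$ and Laplacian $\mathcal L$. The link $(j,i)$ goes from $j$ to $i$, and has weight $a_{ij}>0$ and noise intensity $\sigma_{ji}>0$. The set of in-neighbors of $i$ is $\mathcal N_i$. With the received signals written in integrated form, the scheme of [1] is

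$$dY_{ji}=\tilde x_j\,dt+\sigma_{ji}\,dw_{ji},\qquad Y_{ji}(0)=0, \tag{1}$$

$$dx_i=a(t)\sum_{j\in\mathcal N_i}a_{ij}\,(dY_{ji}-\tilde x_i\,dt), \tag{2}$$

$$t_{k+1,i}=\inf\{t>t_{k,i}:|x_i(t)-x_i(t_{k,i})|^2\ge a(t)\},\qquad t_{0,i}=0. \tag{3}$$

Here $x_i\in\mathbb R$, the $w_{ji}$ are independent standard Brownian motions, and $\tilde x_i(t)=x_i(t_{k,i})$ on $[t_{k,i},t_{k+1,i})$. The solution is constructed from event to event. Since $|\tilde x_i-x_i|\le1$, Gronwall's inequality bounds the drift on bounded intervals, so events do not accumulate.

**Assumption 1.** $N\ge2$, and $\mathcal G$ has a spanning tree.

**Assumption 2.** $a(t)=(1+t)^{-\gamma}$ with $\gamma\in(1/2,1)$.

*Remark 1.* In [1] the gain need only be asymptotic to a multiple of $t^{-\gamma}$. We take the exact power, as in the Zeno analysis of [1], because differences of consecutive thresholds enter our proofs.

**Definition 1.** Fix a nonempty set $\mathcal T\subseteq\mathcal E$ of tapped links. The eavesdropper's *view* consists of all triggering instants and the paths $Y_{ji}$, $(j,i)\in\mathcal T$. Agent $i$ is *disclosed* if some measurable function of the view equals $x_i(0)$ a.s. for every initial vector. Agent $i$ is *exposed* if $\mathcal T$ contains a link entering $i$, or if $\mathcal N_i=\emptyset$.

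All parameters other than the initial states are public. Our objective is to find the disclosed agents and to describe what is learned with certainty about the others.

## III. Main Results

### A. Time change and preliminary estimates

Let

$$s=s_0(1+t)^{1-\gamma},\qquad s_0=\frac1{1-\gamma},\qquad h(s)=\sqrt{a(t)}=(s/s_0)^{-\kappa},\qquad \kappa=\frac{\gamma}{2(1-\gamma)}.$$

Then $ds=a\,dt$ and $\kappa>1/2$. Moreover, $\gamma\le2/3$ if and only if $\kappa\le1$. Processes are indexed by $s$ from now on, unless the argument is $t$. With $Z_{ji}=\int a\,dY_{ji}$, the system becomes

$$dZ_{ji}=\tilde x_j\,ds+\sigma_{ji}h\,dB_{ji},\qquad dx_i=\sum_{j\in\mathcal N_i}a_{ij}(dZ_{ji}-\tilde x_i\,ds), \tag{4}$$

where the $B_{ji}$ are independent standard Brownian motions with filtration $(\mathcal F_s)$.

Fix an agent $i$ with $\mathcal N_i\ne\emptyset$, and write $\theta$ for its initial state. The other initial states are fixed, and $P_\theta$ denotes the law of the system. The noise in $dx_i$ is $\varsigma h\,d\beta$, where $\varsigma^2=\sum_ja_{ij}^2\sigma_{ji}^2$ and $\beta$ is a standard Brownian motion.

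Let $s_0=\tau_0<\tau_1<\cdots$ be the triggering instants of agent $i$, and put $h_k=h(\tau_k)$. There are signs $b_k\in\{\pm1\}$ such that

$$\tilde x_i(s)=\theta+\sum_{k\ge1:\ \tau_k\le s}b_kh_k. \tag{5}$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold.

(a) There is a random variable $x_\infty$ such that, a.s., for all agents $j,v$,

$$|\tilde x_j(s)-\tilde x_v(s)|=O\big(h(s)\sqrt{\log s}\big),\qquad |\tilde x_j(s)-x_\infty|=O\big(h(s)\sqrt{s\log s}\big).$$

(b) $P_\theta\{\tau_{k+1}-\tau_k>n\mid\mathcal F_{\tau_k}\}\le e^{-cn}$ for all integers $k,n\ge0$.

(c) Almost surely, for all large $k$,

$$(\log\tau_k)^{-2}\le\tau_{k+1}-\tau_k\le(\log\tau_k)^2. \tag{6}$$

Moreover, $\sum_kh_k=\infty$ a.s. if $\gamma\le2/3$, and $\sum_kh_k<\infty$ a.s. if $\gamma>2/3$.

By (a), $Y_{jv}(t)/t\to x_\infty$ on every link, so $x_\infty$ is a function of the view.

We also use the continuous process

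$$U(s)=\sum_{k\ge1:\ \tau_k\le s}b_k+\frac{x_i(s)-\tilde x_i(s)}{h(s)}.$$

The $\tau_k$ are the successive times at which $U$ has moved by one unit, and the $b_k$ are the directions. By (4), $U/\varsigma$ is $\beta$ plus the integral of an adapted process with locally bounded paths.

Let $\beta^\perp$ be an $(\mathcal F_s)$-Brownian motion independent of $\beta$. Stopping the drift and applying Girsanov's theorem shows that, on bounded intervals, the law of $(U/\varsigma,\beta^\perp)$ is absolutely continuous with respect to planar Wiener measure. In particular, $(\tau_1,\dots,\tau_k)$ has a density.

### B. Disclosure through an incoming link

Let $j\in\mathcal N_i$. From the signal on $(j,i)$ and the instants of agent $i$, form $\bar Z=\int h^{-1}dZ_{ji}$ and, for large $n$,

$$\Gamma_{k,n}=\frac1n\sum_{l=n+1}^{2n}2^{l/2}\big(\bar Z(\tau_k)-\bar Z(\tau_k-2^{-l})\big).$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $j\in\mathcal N_i$. For every initial vector, a.s. for all $k\ge1$,

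$$\lim_{n\to\infty}\Gamma_{k,n}=b_k\sqrt{\frac8\pi}\;\frac{a_{ij}\sigma_{ji}^2}{\varsigma}. \tag{7}$$

Hence $D(t)=\tilde x_i(t)-\theta$ is determined by $Y_{ji}$ and the instants of agent $i$ up to time $t$. In the original time scale, the estimator

$$\hat\theta(t)=\frac1t\Big(Y_{ji}(t)-\int_0^tD(t')\,dt'\Big) \tag{8}$$

satisfies $\hat\theta(t)-\theta=O(t^{-\gamma/2}\sqrt{\log t})$ a.s. If an outgoing link $(i,v)$ is also tapped and $Y_{iv}$ replaces $Y_{ji}$ in (8), the error is exactly $\sigma_{iv}w_{iv}(t)/t$.

**Proof.** Write $B_{ji}=\rho\beta+\sqrt{1-\rho^2}\,\beta^\perp$, where $\rho=a_{ij}\sigma_{ji}/\varsigma>0$. If $\rho=1$, let $\beta^\perp$ be an auxiliary independent Brownian motion. Then $\bar Z$ differs from

$$\sigma_{ji}\big(\rho\,U/\varsigma+\sqrt{1-\rho^2}\,\beta^\perp\big)$$

by a locally Lipschitz function, which contributes $O(2^{-n/2})$ to $\Gamma_{k,n}$. By absolute continuity, it suffices to prove (7) for the displayed process when $(U/\varsigma,\beta^\perp)$ is a planar Brownian motion.

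We use Williams' time-reversal theorem [14, Ch. VII, Cor. 4.6]. It states that if a Brownian motion $\beta$ from $0$ first hits $y>0$ at time $T$, then $(y-\beta(T-u))_{0\le u\le T}$ is distributed as the norm of a three-dimensional Brownian motion $W$ from $0$, run until the last time that norm equals $y$.

Let $T^\pm$ be the first time after $\tau_{k-1}$ at which $U-U(\tau_{k-1})=\pm1$. Then $\tau_k=T^{b_k}$. The backward increments of $\beta^\perp$ from $T^+$ are those of an independent Brownian motion $W'$. Therefore the statistics formed at $T^+$ can be realized, for all large $n$, as

$$\frac{\sigma_{ji}}n\sum_{l=n+1}^{2n}2^{l/2}\Big(\rho\|W(2^{-l})\|+\sqrt{1-\rho^2}\,W'(2^{-l})\Big).$$

The sequence $2^{l/2}(W,W')(2^{-l})$ is stationary Gaussian with correlations $2^{-|l-l'|/2}$, so it is ergodic. The averages thus tend a.s. to $\sigma_{ji}\rho\,\mathbb E\|W(1)\|=\sigma_{ji}\rho\sqrt{8/\pi}$. By symmetry, the limit at $T^-$ is the negative of this. Both statements hold a.s., which proves (7).

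Now (5) gives $D$, and (1) gives

$$\hat\theta(t)-\theta=\frac1t\int_0^t(\tilde x_j-\tilde x_i)\,dt'+\frac{\sigma_{ji}w_{ji}(t)}t.$$

The rate follows from Lemma 1(a) and the law of the iterated logarithm. For an outgoing link the integral is absent. ∎

*Remark 2.* The attack uses neither the weights nor the noise intensities. Also, $\bar Z$ is locally Hölder continuous of order $1/3$, so errors of at most $2^{-4n}$ in the sampling instants change $\Gamma_{k,n}$ by $O(2^{-n/3})$. On a fixed horizon, a sufficiently fine finite clock resolution therefore recovers all signs with any prescribed probability below one.

*Remark 3.* The disclosure is caused by the trigger. Suppose $\tilde x=x$, and let $d_i=\sum_ja_{ij}$. Two trajectories of agent $i$ with the same incoming signals then differ by $(\theta-\theta')e^{-d_i(s-s_0)}$. Since $\int^\infty e^{-2d_is}h^{-2}ds<\infty$, Girsanov's theorem gives equivalent laws even when every link is tapped.

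### C. Privacy when no incoming link is tapped

Define the *feasible set* of agent $i$ by $\mathcal K=\mathbb R$ if $\gamma\le2/3$, and by

$$\mathcal K=\Big\{x_\infty-\sum_{k\ge1}b_k'h_k:\ b'_k\in\{\pm1\}\Big\}\qquad\text{if }\gamma>2/3. \tag{9}$$

This set is a function of the view. By (5), it contains the true initial state a.s. The next theorem shows that it is the only certain information that the view contains.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and agent $i$ is not exposed.

(a) For all $\theta,\theta'$, the law of the view under $P_\theta$ is absolutely continuous with respect to that under $P_{\theta'}$ on $\{\theta'\in\mathcal K\}$, and singular to it on $\{\theta'\notin\mathcal K\}$.

(b) The law of the view is continuous in $\theta$ in total variation.

The proof changes some of the signs $b_k$ to build a trajectory that starts from $\theta'$ and has the same view. We first choose coordinates in which this is possible.

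Let $\omega=(X,V)$, where $X=x_i-\theta$ and $V=(Z_{jv})_{v\ne i}$ collects all links that do not enter $i$. By (4), the states and instants of the other agents are causal functions of $V$. The $\tau_k$ and $b_k$ are functions of $X$. None of these functions involves $\theta$, and the view is a function of $V$ and $(\tau_k)$. Consequently, *reversing the increments of $X$ between two consecutive events changes one sign and leaves the view unchanged.*

Let $\mathbb W$ be the law of $\omega$ with all drifts removed. Under $\mathbb W$ the coordinates are independent, and reversal on any fixed finite set of inter-event intervals preserves the law. The $\tau_k$ are finite under $\mathbb W$ by the proof of Lemma 1(b).

On bounded intervals the drifts grow at most linearly in the supremum of $\omega$. By Beneš' criterion [15, Cor. 3.5.16], such drifts give true Girsanov martingales. Hence $\mathbb W$ and all $P_\theta$ are equivalent up to any stopping time that is a.s. finite under each of them.

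Put

$$K_n=\min\{k:\tau_k\ge2^n\},\qquad\lambda_n=2^{-n(\kappa+3/4)}.$$

**Lemma 2.** (a) If $\gamma>2/3$, then $\mathcal K$ is a.s. a finite union of nondegenerate compact intervals.

(b) Fix $\theta'$. Then $P_\theta$-a.s. on $\{\theta'\in\mathcal K\}$, for all large $n$ there are signs $b_k'$ with

$$\Big|\theta'+\sum_{k=1}^{K_n}b_k'h_k-x_i(\tau_{K_n})\Big|\le\lambda_n. \tag{10}$$

A *block* consists of the increments of $\omega$ from an event time $S$ of agent $i$ until its second subsequent event. Fix $S$ and the current and held states of the other agents. Let $\Pi_z$ be the law of the block when $x_i(S)=z$.

Let $\Pi^0$ be the block law in which $X$ has no drift and $V$ evolves independently with $\tilde x_i$ frozen at $z$. As above, these laws are equivalent. Write $f$ and $f'$ for the densities of $\Pi_z$ and $\Pi_{z'}$ with respect to $\Pi^0$.

Let $F$ reverse all increments of $X$ in the block. It preserves $\Pi^0$. It also exchanges the sets $G^+$ and $G^-$ of blocks with signs $(+,-)$ and $(-,+)$, respectively.

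**Lemma 3.** (a) $H(f,f')\le C|z-z'|/h(S)$.

(b) If $R\ge2$ and $\max_v|\tilde x_v(S)-z|\le Rh(S)$, then

$$\alpha:=\int_{G^\pm}\min(f,f\circ F)\,d\Pi^0\ge e^{-CR}.$$

Below, blocks are reversed using the Metropolis acceptance rule [16]. Step 2 is the Hellinger argument of Kabanov, Liptser and Shiryaev [17], written out for our coupling.

**Proof of Theorem 2.** Since $P_{\theta'}\{\theta'\in\mathcal K\}=1$, the singularity assertion is immediate. We prove the other assertions in five steps.

*Step 1: the coupling.* Fix a large $n$ and draw $\omega$ from $P_\theta$. Cut it into an initial piece $\omega_0$, ending at $\tau_{K_n}$, and blocks $\omega_m$ starting at $S_m=\tau_{K_n+2(m-1)}$ for $m\ge1$. We construct a second path $\omega'$, regarded as starting from $\theta'$.

To obtain $\omega_0'$, choose signs minimizing the left side of (10), breaking ties lexicographically. Reverse $X$ on the intervals where $b_k'\ne b_k$. There are countably many possible reversals, and each preserves $\mathbb W$. Hence the law of $\omega_0'$ has a density $q_0$ with respect to $\mathbb W$. Let $f_0'>0$ be the density of the initial piece under $P_{\theta'}$.

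For $m\ge1$, let $z_m$ and $z_m'$ be the states of agent $i$ at $S_m$ on the two paths, and put $\Delta_m=z_m'-z_m$. Let $f_m,f_m',\alpha_m$ be the corresponding quantities in Lemma 3. Set $p_m=S_m^{-2/3}$, and let $\chi$ be the sign of $\Delta_m$, with $\chi=+$ at zero.

If $\omega_m\in G^\chi$, use an independent coin to set $\omega_m'=F\omega_m$ with probability

$$p_m\min\{1,f_m(F\omega_m)/f_m(\omega_m)\}.$$

Call this a *swap*. In all other cases set $\omega_m'=\omega_m$.

Let $Q$ be the joint law, and let $\mathcal H_m$ be generated by both paths through block $m$. The two paths have the same view. Given $\mathcal H_{m-1}$, a swap has probability $\pi_m=p_m\alpha_m$, and $\omega_m'$ has density

$$q_m=f_m+p_m(1_{G^{-\chi}}-1_{G^\chi})\min(f_m,f_m\circ F).$$

Thus $|q_m/f_m-1|\le p_m<1$. The triangle inequality and Lemma 3(a) give

$$H_m:=H(q_m,f_m')\le p_m+C|\Delta_m|/h(S_m). \tag{11}$$

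Without a swap, $\Delta_{m+1}=\Delta_m$. If a swap occurs in a block starting at $\tau_k$, then

$$|\Delta_{m+1}|=\big||\Delta_m|-\ell_m\big|,\qquad \ell_m=2(h_{k+1}-h_{k+2}). \tag{12}$$

*Step 2: a likelihood inequality.* Put

$$L_m=\prod_{m'=0}^m(f_{m'}'/q_{m'})(\omega_{m'}'),\qquad L=\liminf_{m\to\infty}L_m.$$

By the strong Markov property, $\Pi_{z'_m}$ is the conditional law of the next block under $P_{\theta'}$ given $\omega_0',\dots,\omega_{m-1}'$. If an event $E$ depends on finitely many blocks, successive conditioning therefore gives $\mathbb E_Q[L_m1_E(\omega')]\le P_{\theta'}(E)$ for all large $m$. Fatou's lemma and the monotone class theorem yield

$$\mathbb E_Q[L\,1_E(\omega')]\le P_{\theta'}(E)\quad\text{for every event }E. \tag{13}$$

For $m\ge1$, let $u_m=\sqrt{f_m'/q_m}\,(\omega_m')-1>-1$. Then

$$\mathbb E_Q[u_m\mid\mathcal H_{m-1}]=-H_m^2/2,\qquad\mathbb E_Q[u_m^2\mid\mathcal H_{m-1}]=H_m^2. \tag{14}$$

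On $\{\sum H_m^2<\infty\}$, both $\sum u_m$ and $\sum u_m^2$ converge a.s., by stopping and martingale convergence. On that event, therefore, $L=L_0\prod_m(1+u_m)^2>0$ a.s.

*Step 3: the Hellinger sum is finite.* Call $[2^l,2^{l+1})$ window $l$, and assign each block to the window in which it starts. Let $\Omega_n$ be the event that the following three conditions hold.

1. $|\Delta_1|\le\lambda_n$.
2. Agent $i$ has an event in window $n-1$. For every $\tau_k\ge2^{n-1}$, both (6) and $\max_v|\tilde x_v(\tau_k)-\tilde x_i(\tau_k)|\le(\log\tau_k)^{2/3}h_k$ hold.
3. Every window $l\ge n$ contains at least $\nu_l=2^{3l/10}$ swaps.

By Lemma 2(b), the probability that $\theta'\in\mathcal K$ and condition 1 fails tends to zero. By Lemma 1, the probability of condition 2 tends to one.

Under condition 2, window $l\ge n$ contains $2^{l(1+o(1))}$ blocks. By Lemma 3(b) with $R=(\log S_m)^{2/3}$, and by (6), each of these blocks satisfies

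$$\pi_m\ge2^{-l(2/3+o(1))},\qquad\ell_m=2^{-l(\kappa+1+o(1))}. \tag{15}$$

Here each $o(1)$ is bounded by a deterministic sequence tending to zero as $l\to\infty$. For large $n$, the sum of the $\pi_m$ over window $l$ is thus at least $4\nu_l$.

Let $I_m$ indicate a swap. Since $\mathbb E_Q[e^{-I_m}\mid\mathcal H_{m-1}]\le e^{-\pi_m/2}$, the products of $e^{-I_m+\pi_m/2}$ over the blocks of a window form a supermartingale. By Markov's inequality, the probability that condition 2 holds and condition 3 fails is at most $\sum_{l\ge n}e^{-\nu_l}$. Hence

$$Q\big(\{\theta'\in\mathcal K\}\setminus\Omega_n\big)\to0\qquad(n\to\infty). \tag{16}$$

Now work on $\Omega_n$ with $n$ large. By (15), each swap in window $l$ has $\ell_m\le\lambda_{l+1}$. The sum of the $\ell_m$ over these swaps is at least $2^{-l(\kappa+7/10+o(1))}>\lambda_l$.

By (12), each swap reduces $|\Delta_m|$ by $\ell_m$ as long as $|\Delta_m|>\lambda_{l+1}$. Once $|\Delta_m|\le\lambda_{l+1}$, this bound persists through the window. Induction on $l$ gives $|\Delta_m|\le\lambda_l$ throughout window $l$. Therefore (11) gives, on $\Omega_n$,

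$$\sum_{m\ge1}H_m^2\le\sum_{l\ge n}2^{l(1+o(1))}\big(2^{-4l/3}+2^{-3l/2}\big)\le\eta_n, \tag{17}$$

where $\eta_n$ is deterministic and tends to zero.

*Step 4: absolute continuity.* Let $E$ be an event of the view with $P_{\theta'}(E)=0$. We have $1_E(\omega)=1_E(\omega')$, and $L>0$ a.s. on $\Omega_n$. Hence (13) gives $Q(\{\omega\in E\}\cap\Omega_n)=0$. By (16), $P_\theta(E\cap\{\theta'\in\mathcal K\})=0$. This proves (a).

*Step 5: continuity.* Suppose $|\theta'-\theta|\le\lambda_n$, and use the same construction with $\omega_0'=\omega_0$. Condition 1 now always holds, so $Q(\Omega_n)\to1$ uniformly in such $\theta'$.

Stop the sums just before the predictable sum $\sum H_m^2$ exceeds $\eta_n$. By (17), this changes nothing on $\Omega_n$. By (14), the stopped sums satisfy

$$\mathbb E_Q\sum u_m^2\le\eta_n,\qquad\mathbb E_Q\Big|\sum u_m\Big|\le\sqrt{\eta_n}+\eta_n/2.$$

Thus $L/L_0\to1$ in probability as $n\to\infty$, uniformly in $\theta'$. For fixed $n$, $L_0$ is the Girsanov density of $P_{\theta'}$ with respect to $P_\theta$ on the initial piece, and it tends to one as $\theta'\to\theta$.

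For every event $E$ of the view, (13) gives

$$P_\theta(E)-P_{\theta'}(E)\le\mathbb E_Q(1-L)^+.$$

Letting first $\theta'\to\theta$ and then $n\to\infty$ proves (b). ∎

**Corollary 1.** Under Assumptions 1 and 2, an agent is disclosed if and only if it is exposed. If moreover $\gamma\le2/3$, the laws of the view for two initial vectors are equivalent when the vectors agree at every exposed agent, and mutually singular otherwise.

**Proof.** An agent without in-neighbors has constant state, equal to $x_\infty$, so it is disclosed. Every other exposed agent is disclosed by Theorem 1. For an agent that is not exposed, Theorem 2(b) shows that nearby initial values do not give singular laws, which rules out disclosure. For the equivalence, change the unexposed coordinates one at a time and apply Theorem 2(a) in both directions. ∎

To express the result in terms of differential privacy, let

$$\delta(\varepsilon;\theta,\theta')=\sup_E\,[P_\theta(E)-e^\varepsilon P_{\theta'}(E)],$$

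where $E$ ranges over events of the view.

**Corollary 2.** Under the conditions of Theorem 2, with the other initial states fixed,

$$\lim_{\varepsilon\to\infty}\delta(\varepsilon;\theta,\theta')=P_\theta\{\theta'\notin\mathcal K\}. \tag{18}$$

(a) Let $\gamma\le2/3$. For every compact interval $I$ and every $\delta_0>0$, there is $\varepsilon<\infty$ such that $\delta(\varepsilon;\theta,\theta')\le\delta_0$ for all $\theta,\theta'\in I$.

(b) Let $\gamma>2/3$. The limit (18) tends to one as $|\theta'|\to\infty$, and there are arbitrarily close pairs $\theta,\theta'$ for which it is positive.

**Proof.** As $\varepsilon\to\infty$, $\delta$ decreases to the mass of the singular part, so Theorem 2(a) gives (18). By Theorem 2(b), $\delta$ is continuous in $(\theta,\theta')$, and (a) follows from Dini's theorem.

The first claim in (b) holds because $\mathcal K$ is bounded. If (18) vanished for all sufficiently close pairs, transitivity would make all the laws equivalent, contradicting that claim. ∎

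### D. The role of the threshold

Theorem 2 allows all outgoing links to be tapped. This fails for every threshold that decays as a smaller power of the gain.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and replace $a(t)$ in (3) by $a^\mu(t)$, where $0<\mu<1$. If $\mathcal N_i\ne\emptyset$ and some outgoing link $(i,v)$ is tapped, then the laws of the view under $P_\theta$ and $P_{\theta'}$ are mutually singular whenever $\theta\ne\theta'$.

**Proof.** The jumps now have sizes $g_k=g(\tau_k)$, where $g=h^\mu$. The proof of Lemma 1(a) gives convergence to $x_\infty$, with disagreement $O(g+h\sqrt{\log s})=O(g)$. Thus the drift of $x_i$ is $O(g)$, while its noise over unit intervals is $o(g)$. The gaps $\tau_{k+1}-\tau_k$ are therefore a.s. bounded away from zero.

Put $\ell=1/\log\tau_k$. For large $k$,

$$Z_{iv}(\tau_k+\ell)-2Z_{iv}(\tau_k)+Z_{iv}(\tau_k-\ell)=b_kg_k\ell+O\big(h_k\sqrt{\log\tau_k}\big).$$

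Let $\hat b_k$ be the sign of the left side, taken as $+1$ when undefined. Then $\hat b_k=b_k$ for all but finitely many $k$. Hence

$$\hat\theta=x_\infty-\lim_{s\to\infty}\sum_{k\ge1:\ \tau_k\le s}\hat b_kg_k$$

exists and is a function of the view. Let $\mathcal C$ be $\hat\theta$ plus the set of finite integer combinations of the $g_k$. The true initial state lies in $\mathcal C$ a.s.

Define $U$ with $g$ in place of $h$. It is a smoothly and deterministically time-changed Brownian motion with locally bounded drift. As in Section III-A, $(\tau_1,\dots,\tau_k)$ has a density on $\{\tau_k<\infty\}$. Consequently, the fixed nonzero number $\theta'-\theta$ is a.s. not a finite integer combination of the $g_k$. The event $\{\theta'\in\mathcal C\}$ thus has probability zero under $P_\theta$ and probability one under $P_{\theta'}$. ∎

## IV. Example

Consider five agents on a bidirectional ring, with unit weights and noise intensity $\sigma$ on all ten links. The following statements are consequences of Section III and involve no numerical simulation.

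If only the link $(1,2)$ is tapped, the statistic (7) for agent 2 converges to $\pm2\sigma/\sqrt\pi$, and $x_2(0)$ is recovered exactly. Agent 1, whose state the link carries, is not disclosed. Tapping the five clockwise links discloses every agent.

Now tap all eight links other than $(2,1)$ and $(5,1)$. Agents 2 to 5 are disclosed, and both outgoing signals of agent 1 are observed forever. For $\gamma=0.6$, the value used in [1], all values of $x_1(0)$ still give equivalent laws. For $\gamma=0.8$, the eavesdropper confines $x_1(0)$ to the compact set (9), but cannot recover it.

## V. Conclusion

For the scheme of [1] with a power-law gain and visible triggering instants, we have determined the disclosed agents for every nonempty set of tapped links. Apart from a leader with no in-neighbors, an agent is disclosed exactly when one of its incoming links is tapped. For the other agents, the exponent $\gamma=2/3$ separates equivalence of the laws from certain knowledge of a bounded feasible set.

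It therefore matters who generates the noise. If the sender does, each in-neighbor that sees an agent's instants can carry out the attack of Theorem 1. If the noise is unknown to the sender, Theorem 2 applies even to a coalition of all the other agents. Explicit values of $\varepsilon$ in Corollary 2, and the best attack at a fixed clock resolution, are not obtained here.

## Appendix

### Proof of Lemma 1

(a) Let $r^T\mathcal L=0$, $r^T\mathbf 1=1$ and $J=\mathbf 1r^T$. By Assumption 1, $\Phi(u)=e^{-\mathcal Lu}(I-J)$ satisfies $\|\Phi(u)\|\le Ce^{-cu}$.

Write (4) as $dx=-\mathcal L\tilde x\,ds+h\Sigma\,dB$, and put $\xi=(I-J)x$. Then

$$\xi(s)=\Phi(s-s_0)x(s_0)-\int_{s_0}^s\Phi(s-u)\mathcal L(\tilde x-x)\,du+\int_{s_0}^s\Phi(s-u)h\Sigma\,dB.$$

The first two terms are $O(h(s))$. The third is Gaussian with covariance of norm at most $Ch^2(s)$. By the Borel–Cantelli lemma, $\|\xi(n)\|=O(h(n)\sqrt{\log n})$ at integer times.

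The reflection principle gives the same bound for $\sup_{n\le s\le n+1}\|\int_n^sh\,dB\|$. Gronwall's inequality then extends the bound on $\xi$ to all $s$, which proves the first estimate.

Since $2\kappa>1$, the martingale $r^Tx$ converges to some $x_\infty$. Its remainder $\int_s^\infty h\,r^T\Sigma\,dB$ is a Brownian motion evaluated at a deterministic time at most $Csh^2(s)$. The law of the iterated logarithm at zero gives the second estimate.

(b) Continue the system from $\tau_k$ with $\tilde x_i$ frozen. This changes nothing before $\tau_{k+1}$. In the frozen system, the other agents do not depend on the noises entering $i$.

Condition on $\mathcal F_{\tau_k}$ and on all the other noises. The increments of $x_i$ over successive intervals $[u,u+1]$ are then independent Gaussian variables, with variances at least $\varsigma^2h^2(u+1)\ge ch^2(u)$. If no event occurs, each increment has modulus at most $2h(u)$. Whatever its mean, this has probability at most $e^{-c}$.

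(c) By (b) and the Borel–Cantelli lemma, $\tau_{k+1}-\tau_k=O(\log k)$. Hence $\tau_k=O(k\log k)$.

Put $\ell=(\log n)^{-2}$, and consider intervals of length $\ell$ starting in $[n,n+1]$. The probability that $\varsigma\int h\,d\beta$ oscillates by more than $h(n)/2$ on some such interval is at most $C\ell^{-1}e^{-c/\ell}$, which is summable in $n$. By (a), the drift contributes $o(h(n))$ on these intervals. This proves the lower bound in (6).

It follows that $k=O(\tau_k\log^2\tau_k)$, so $\log k=O(\log\tau_k)$. This gives the upper bound in (6). Finally, the bounds $k^{1-o(1)}\le\tau_k=O(k\log k)$ show that $\sum_k\tau_k^{-\kappa}$ diverges exactly when $\kappa\le1$. ∎

### Proof of Lemma 2

(a) We use Kakeya's greedy argument [18]. Let $A_K=\{\sum_{k=1}^K\pm h_k\}$. By (6), there is $k_0$ such that $h_k\le2h_{k+1}$ for all $k>k_0$. Put $\Lambda=\sum_{k>k_0}h_k\in(0,\infty]$.

Choose each new sign to move toward a target $y$. Induction gives, for $K>k_0$,

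$$\operatorname{dist}(y,A_K)\le\max\Big\{h_K,\ \operatorname{dist}(y,A_{k_0})-\sum_{k_0<k\le K}h_k\Big\}. \tag{19}$$

If $\Lambda<\infty$, the set of infinite signed sums is compact. By (19), it equals $A_{k_0}+[-\Lambda,\Lambda]$. This proves (a).

(b) Put $y=x_\infty-\theta'$. We first show that, a.s. on $\{\theta'\in\mathcal K\}$,

$$\operatorname{dist}(y,A_{k_0})<\Lambda. \tag{20}$$

Only the case $\Lambda<\infty$ needs proof. Equality in (20) would imply $y=\sum_kb_k'h_k$ for an eventually constant sign sequence $b'$. There are countably many such sequences, so fix one.

The true sequence $b$ is a.s. not eventually constant. Otherwise (5) and (6) would give $|x_\infty-\tilde x_i(s)|=s^{1-\kappa+o(1)}$, contradicting Lemma 1(a). Hence, a.s., $(b_k)_{k<m}\ne\pm(b_k')_{k<m}$ for some $m$.

Fix $m$, and condition on $\tau_m$, the signs $b_1,\dots,b_m$, the path $V$ up to $\tau_m$, and the sum $\sum_{k<m}b_kh_k$. Under $\mathbb W$, the vector $(h_1,\dots,h_m)$ has a density and $V$ is independent of $X$. Thus $(h_1,\dots,h_{m-1})$ has a conditional density on the hyperplane defined by this sum. The same holds under $P_\theta$, by equivalence up to $\tau_m$.

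The conditioning determines the state of the system at $\tau_m$. We may therefore also condition on the subsequent path without changing this conditional law. The equation $y=\sum_kb_k'h_k$ now prescribes the value of $\sum_{k<m}b_k'h_k$. When $(b_k)_{k<m}\ne\pm(b_k')_{k<m}$, this linear form is nonconstant on the hyperplane, so the equation has conditional probability zero. This proves (20).

Now let $y_n=x_i(\tau_{K_n})-\theta'$, which tends to $y$, and let $\nu=\lceil2^{2n/3}\rceil$. By (6), the last $2\nu$ instants up to $\tau_{K_n}$ are all $2^n(1+o(1))$. Their consecutive thresholds differ by $2^{-n(\kappa+1+o(1))}$.

By (19) and (20), the first $K_n-2\nu$ signs can be chosen to approximate $y_n$ within $O(2^{-n\kappa})$. Give the remaining terms $\nu$ plus signs followed by $\nu$ minus signs. Their sum is at least

$$\nu^2\,2^{-n(\kappa+1+o(1))}=2^{n(1/3-\kappa+o(1))},$$

which exceeds the approximation error for large $n$.

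Adjacent transpositions turn this sign pattern into its negative. Each changes the sum by at most $2^{-n(\kappa+1+o(1))}\le\lambda_n$. One of the intermediate patterns therefore satisfies (10). ∎

### Proof of Lemma 3

(a) Along the same block, replacing $z$ by $z'$ changes the drift of $X$ by $d_i(z-z')$, where $d_i=\sum_ja_{ij}$. It changes the drift of each $Z_{iv}$ by $z'-z$, and leaves all other drifts unchanged. By Girsanov's theorem, the Kullback–Leibler divergence is

$$\frac{(z-z')^2}2\Big(\frac{d_i^2}{\varsigma^2}+\sum_{v:(i,v)\in\mathcal E}\sigma_{iv}^{-2}\Big)\,\mathbb E_{\Pi_z}\int_{\rm block}h^{-2}\,ds.$$

We have $h^{-2}(S+u)\le(1+u)^{2\kappa}h^{-2}(S)$. By Lemma 1(b), the block length has uniform exponential tails. The expectation is therefore at most $Ch^{-2}(S)$, which proves (a).

(b) The integrals over $G^+$ and $G^-$ are equal because $F$ preserves $\Pi^0$. Let $E\subseteq G^+$ consist of the blocks of length at most $2/R$ on which

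$$\max_{v\ne i}|\tilde x_v-z|\le C_1Rh(S)$$

holds throughout.

Under $\Pi^0$, Gronwall's inequality shows that for large $C_1$ this bound holds on $[S,S+1]$ with probability at least $1/2$. That event is independent of $X$.

An inter-event interval starting at $u$ has length at most $1/R$ whenever $|X(u+1/R)-X(u)|\ge h(u)$. This has conditional probability at least $e^{-CR}$. By symmetry, the two signs are uniform and independent of the lengths. Hence $\Pi^0(E)\ge e^{-CR}$.

Write $f=\exp(M-\langle M\rangle/2)$, where $M$ is a continuous $\Pi^0$-local martingale evaluated at the end of the block, with

$$\langle M\rangle=\int_{\rm block}\Big(\frac{(\mathcal L\tilde x)_i^2}{\varsigma^2}+(\tilde x_i-z)^2\sum_{v:(i,v)\in\mathcal E}\sigma_{iv}^{-2}\Big)h^{-2}\,ds.$$

On $E\cup FE$, the integrand is at most $CR^2$, so $\langle M\rangle\le CR$. Since $\exp(-M-\langle M\rangle/2)$ has expectation at most one,

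$$\int_{E\cup FE}f^{-1}\,d\Pi^0\le e^{CR}.$$

The Cauchy–Schwarz inequality now gives

$$\Pi^0(E)^2\le\alpha\int_E\Big(\frac1f+\frac1{f\circ F}\Big)\,d\Pi^0\le\alpha\,e^{CR}.$$

Together with the lower bound on $\Pi^0(E)$, this proves (b). ∎
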